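# On the Convex Hull of Consistent Paths in Arbitrarily Ordered Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistent path problem asks for an optimal choice of mutually compatible paths in $K$ binary decision diagrams over $n$ variables. When the diagrams share a variable order, Lozano, Bergman, and Smith describe the convex hull of its network-flow formulation by cuts obtained from a flow problem in the intersection diagram. We remove the ordering assumption and determine how large the flow problem has to be in the worst case. For fixed $K\ge2$ and diagrams of width $2^{o(n)}$ in arbitrary orders, a network with at most $2^{(1-2^{1-K})n+o(n)}$ arcs generates the whole convex hull. The constant $1-2^{1-K}$ is optimal among all linear formulations: for every $\varepsilon>0$ and all large $n$, there are $K$ diagrams, of width depending only on $K$ and $\varepsilon$, whose hull has no extended formulation with fewer than $2^{(1-2^{1-K}-\varepsilon)n}$ inequalities. The lower bound is unconditional, and it extends to products of semidefinite cones of sufficiently small exponential order.

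**Keywords.** Decision diagrams; Cutting planes; Network flows; Extended formulations

## 1 Introduction

This paper concerns the convex hull of the *consistent path problem* (CPP). An instance is a collection of binary decision diagrams (BDDs), and a solution is one path in each BDD such that the paths agree on the variables they share. Bergman and Ciré (2016, 2018) model the problem by one network flow per BDD, joined by linking constraints.

Lozano et al. (2020) give a complete description of the integer hull of this model when the BDDs are *order associated* (OA), meaning that they all follow one variable order. Their cuts come from a flow problem in the intersection BDD, which has width at most $W^K$ for $K$ diagrams of width $W$. They also prove that the CPP is NP-hard for two BDDs that are not OA, and they leave cutting planes for that case open. Bochkarev and Smith (2023) study how to align two BDDs to a common order, a task that is itself NP-hard to do optimally.

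Without the OA property, enumerating all assignments gives a hull formulation of size $2^n$. We determine how much of this exponent can be saved. If variable $x_i$ occurs in $c_i$ diagrams, the answer is governed by the quantity
$$
\rho=\sum_{i=1}^n\left(1-2^{1-c_i}\right)\le\left(1-2^{1-K}\right)n,
$$
which we call the *overlap* of the collection.

Our upper bound uses two standard devices: dynamic programming along a decomposition, and the conversion of a dynamic program into a flow formulation (Martin et al. 1990, Kolman and Koutecký 2015, Bienstock and Muñoz 2018). The constant $1/2$ that arises for $K=2$ also appears in the treewidth of the line graph of a complete graph (Harvey and Wood 2015). The closest algorithms that we know decide feasibility in the more general model of syntactic read-$K$-times branching programs. For fixed $K$ and up to polynomial factors, they take time $2^{(1-4^{-K-1})n}$, and $2^{5n/6}$ when $K=2$ (Nagao et al. 2017, 2020).

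Most of our work goes into the lower bound. Göös et al. (2018) used parity constraints to show that stable set polytopes of bounded-degree graphs can require $2^{\Omega(n/\log n)}$ inequalities. Following the semidefinite lower bounds of OpenAI (2026) and Kothari and Lin (2026), Pelleriti and Pokutta (2026) improved this to $2^{\Omega(n)}$, even for approximate and semidefinite formulations. Their result already gives a bound of $2^{\Omega(n)}$ for the CPP with a constant number of BDDs, but it does not determine the constant in the exponent. We determine that constant for exact linear formulations, for every $K$.

We use the pseudo-density framework of Lee et al. (2015), the pseudo-density for parity systems of Grigoriev (2001) and Schoenebeck (2008), and the idea of decomposing one side of a factorization into structured pieces (Göös et al. 2016, Kothari et al. 2022). The use of averaging to suppress high-degree terms is in the spirit of the 2026 papers above. Our main technical step is a matrix moment recursion over trees (Lemma 4), which loses only an arbitrarily small fraction of the exponent while the width stays constant.

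Our contributions are the following.

1. For fixed $K$ and $\varepsilon$, large $n$, and any counts $c_1,\dots,c_n\le K$, some collection of constant width requires $2^{\rho-\varepsilon n}$ inequalities in every linear formulation of its hull (Theorem 1).
2. The hull description of Lozano et al. extends to all collections, with the intersection BDD replaced by a network that depends on a freely chosen schedule (Theorem 2).
3. If $\sum_i c_i=O(n)$ and the width is $2^{o(n)}$, a suitable schedule gives a network with at most $2^{\rho+o(n)}$ arcs (Theorem 3 and Corollary 1).

Section 2 fixes notation. Section 3 proves the lower bound. Section 4 gives the hull description and the matching upper bound, and Section 5 lists open questions.

## 2 Preliminaries and Definitions

We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the base-two logarithm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite (PSD). Expectations over finite sets are uniform.

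### 2.1 Binary Decision Diagrams

A BDD is a layered acyclic digraph whose first layer is a root $\mathbf r$ and whose last layer is a terminal $\mathbf t$. We delete the false terminal and its incoming arcs, which never carry flow. Every node layer except the last is associated with a different variable. An arc $a$ goes from its tail $t(a)$ to its head $h(a)$ in the next layer, and it has a domain $d(a)\in\{0,1\}$. At most one arc of each domain leaves a node. The *width* is the largest number of nodes in a layer.

Throughout, $\mathcal B=\{B_1,\dots,B_K\}$ is a collection of BDDs over $x_1,\dots,x_n$, each of width at most $W$, where $W\ge2$. Variable $x_i$ occurs in $c_i\ge1$ of the BDDs, and $T=\sum_i c_i$. The collection is OA if the variables can be indexed so that every BDD reads its variables in increasing order.

### 2.2 The Consistent Path Polytope

A *consistent path collection* (CPC) consists of one $\mathbf r$–$\mathbf t$ path in each BDD, such that the paths assign equal values to shared variables. The *network-flow reformulation* (NFR) has binary variables $x_i$ and a binary variable $y_a$ for each arc. It requires that

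- $y$ is a unit $\mathbf r$–$\mathbf t$ flow in each BDD, and
- in each BDD containing $x_i$, the flow on the one-arcs leaving the layer of $x_i$ equals $x_i$.

The solutions of NFR are in bijection with the CPCs. We denote their convex hull by $P(\mathcal B)$.

### 2.3 Formulations

A *lift* of a polytope $P$ with $r$ cones of order at most $\nu$ expresses $P$ as an affine image of an affine section of a product of $r$ PSD cones, each of order at most $\nu$. A linear extended formulation with $r$ inequalities is the case $\nu=1$. No assumption is made on the coefficients or on how they are computed.

We use the factorization theorem (Yannakakis 1991, Gouveia et al. 2013) in the following form. Suppose that $P$ has such a lift, that the affine functions $s_\xi$ are nonnegative on $P$, and that the points $p_z$ lie in $P$. Then there are PSD matrices of order at most $\nu$ with
$$
s_\xi(p_z)=\sum_{j=1}^{r+1}\operatorname{tr}(\mathbf A_{j\xi}\mathbf C_{jz})\qquad\text{for all }\xi,z. \tag{1}
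$$
To obtain (1), restrict the lift to the smallest face of the product cone that contains it, and apply conic duality. The last term has order one and holds the duality constant.

## 3 Complexity Results

We first show that no linear formulation of $P(\mathcal B)$ can improve on the exponent $\rho$ in the worst case.

**Theorem 1.** *For every $K\ge2$ and $\varepsilon\in(0,1)$ there are constants $W$, $n_0$, and $\delta>0$, with $\log W=O(K^3/\varepsilon^5)$, such that the following holds. For every $n\ge n_0$ and all $c_1,\dots,c_n\in[K]$, there is a collection $\mathcal B$ of at most $K$ BDDs of width at most $W$, with these occurrence counts, for which every lift of $P(\mathcal B)$ with cones of order at most $2^{\delta n}$ has at least $2^{\rho-\varepsilon n}$ cones. In particular, every linear extended formulation of $P(\mathcal B)$ has at least $2^{\rho-\varepsilon n}$ inequalities.*

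The proof needs some preparation. Section 3.1 defines a nonnegative function on a hypergraph, together with a signed density under which that function has negative mean. Section 3.2 shows that a small factorization cannot produce this negative mean. Section 3.3 chooses the hypergraph and turns it into BDDs.

Fix $K$ and $\varepsilon$. Let $G=\{-1,1\}^K$, $\gamma=2^K$, and $\theta=2^{\lceil16/\varepsilon\rceil}$. Choose an even integer $b=O(K/\varepsilon+1/\varepsilon^2)$ such that
$$
\log\kappa+2K+4\le\varepsilon b,\qquad\text{where }\kappa=b^2\theta^4, \tag{2}
$$
and put $q=2^b$. These constants do not depend on $n$, and (2) implies $\gamma^2\kappa\le q$.

### 3.1 A Parity System

Consider a hypergraph with node set $V$ and edges $e_1,\dots,e_m$ of size at most $K$. Edges may be empty or repeated. A set $U\subseteq V$ *cuts* an edge if the edge meets both $U$ and $V\setminus U$. For $s\ge0$, call the hypergraph *$s$-robust* if it is connected, $3\le|V|\le m$, and the deletion of any set of at most $s$ edges leaves a component with more than $|V|/2$ nodes. This forces $s<m$. Fix an $s$-robust hypergraph for the rest of this subsection and the next.

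Write $u\in G^m$ as $(u_1,\dots,u_m)$ with $u_i\in G$. A *character* is a product of coordinates $u_{i,l}$. Its *support* is the set of indices $i$ such that it depends on $u_i$. The characters form an orthonormal basis of the real functions on $G^m$.

For an edge $e_i=\{v_1,\dots,v_c\}$, let $\psi_{i,v_l}=u_{i,l}u_{i,l+1}$, with the second index taken cyclically in $[c]$. The product of $\psi_{i,v}$ over $v\in U\cap e_i$ equals $1$ if $U$ does not cut $e_i$, and is nonconstant otherwise. Define
$$
\chi_v=\pm\prod_{i:\,v\in e_i}\psi_{i,v},\qquad \chi_U=\prod_{v\in U}\chi_v,
$$
where the minus sign is used for exactly one node. Up to sign, $\chi_U$ is a character whose support indexes the edges cut by $U$. By connectivity, $\chi_U$ is constant only for $U=\emptyset$ and $U=V$, and $\chi_V=-1$. Set
$$
f=\sum_{v\in V}\frac{1-\chi_v}{2}-1,\qquad \mu=\sum_{U:\,|U|<|V|/2}\chi_U .
$$
An odd number of the $\chi_v$ equal $-1$ at each point, so $0\le f\le m$. Also $|\mu|\le2^m$.

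Let $\Pi$ be the orthogonal projector of $\mathbb R^G$ onto the constant functions, and let $\Theta=\Pi+\theta(I-\Pi)$. Given $J\subseteq[m]$, put $\Theta_i=\Theta$ for $i\in J$ and $\Theta_i=I$ otherwise, and let $\Theta_J=\Theta_1\otimes\dots\otimes\Theta_m$. A character whose support has $l$ elements in $J$ is an eigenvector of $\Theta_J$ with eigenvalue $\theta^l$. We write $\operatorname{diag}(\varphi)$ for multiplication by the function $\varphi$.

**Lemma 1.** *We have $\mathbb E[\mu f]=-1$. If $m-|J|\le s-3\varepsilon m$, then $\operatorname{diag}(-\mu)\preceq\eta\,\Theta_J$, where $\eta=3\cdot2^m\theta^{-\varepsilon m/2}$.*

*Proof.* Only $U=\emptyset$ contributes to $\mathbb E\mu$. Since $|V|\ge3$, only $U=\{v\}$ contributes to $\mathbb E[\mu\chi_v]$. Both expectations equal $1$, which gives $\mathbb E[\mu f]=-1$.

Call a character *low* if its support has at most $\varepsilon m$ elements in $J$. We claim that $\mathbb E[\mu g^2]\ge0$ for every $g$ spanned by low characters.

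For low characters, write $\alpha\sim\beta$ if $\alpha\beta=\pm\chi_U$ for some $U$. This is an equivalence relation, and $\mathbb E[\mu\alpha\beta]=0$ if $\alpha\not\sim\beta$. If $\alpha\sim\beta$, then $U$ is determined up to complement, and it cuts at most $m-|J|+2\varepsilon m\le s$ edges. By robustness, exactly one of $U$ and $V\setminus U$ has fewer than $|V|/2$ nodes. Call this set $U_{\alpha\beta}$. Then $\mathbb E[\mu\alpha\beta]$ equals the constant $\sigma_{\alpha\beta}=\chi_{U_{\alpha\beta}}\alpha\beta\in\{-1,1\}$.

Now let $\alpha\sim\beta\sim\zeta$, and delete the at most $m-|J|+3\varepsilon m\le s$ edges indexed by their supports. Each of $U_{\alpha\beta}$, $U_{\alpha\zeta}$, and $U_{\beta\zeta}$ is a union of remaining components, so each misses the large component. Their symmetric difference $U'$ satisfies $\chi_{U'}=\sigma_{\alpha\beta}\sigma_{\alpha\zeta}\sigma_{\beta\zeta}$. Hence $U'$ is $\emptyset$ or $V$, and it must be $\emptyset$ because it misses the large component. Thus $\sigma_{\alpha\beta}=\sigma_{\alpha\zeta}\sigma_{\beta\zeta}$. Fixing one $\zeta$ in each class shows that the matrix $(\mathbb E[\mu\alpha\beta])$ is block diagonal with PSD blocks of rank one. This proves the claim.

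Finally, write an arbitrary function as $g=g_0+g_1$, where $g_0$ is its projection onto the low characters. Both $\|g\|_2^2$ and $\theta^{\varepsilon m}\|g_1\|_2^2$ are at most $\langle g,\Theta_Jg\rangle$. Therefore
$$
-\mathbb E[\mu g^2]\le-\mathbb E[\mu(2g_0g_1+g_1^2)]\le3\cdot2^m\|g\|_2\|g_1\|_2\le\eta\,\langle g,\Theta_Jg\rangle. \qquad\square
$$

### 3.2 A Bound on Factorizations

Let $z\in[q]^m$, and let $\xi=(\xi_1,\dots,\xi_m)$ be a list of tables $\xi_i:[q]\to G$. Write $\xi(z)=(\xi_1(z_1),\dots,\xi_m(z_m))$. We study the matrix with entries $f(\xi(z))$. Its columns $z$ will be solutions of the CPP, and its rows $\xi$ will be valid inequalities. When $\xi$ is random, all table entries are independent and uniform.

A *tree of type $J$* is a nonempty set $\mathcal T\subseteq[q]^m$ with the following property for each $i\in[m]$. Every prefix of length $i-1$ of a member of $\mathcal T$ extends to exactly $\kappa$ such prefixes of length $i$ if $i\in J$, and to exactly one if $i\notin J$. The next lemma uses a standard splitting by degrees (compare Alon et al. 2007).

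**Lemma 2.** *Let $\tau\ge0$. Every function $w:[q]^m\to\mathbb R_{\ge0}$ is the sum of*

- *a nonnegative combination of indicators of trees whose types satisfy $m-|J|\le\tau$, and*
- *a nonnegative remainder supported on at most a fraction $2^m(\kappa/q)^\tau$ of $[q]^m$.*

*Proof.* While the support contains such a tree, subtract the largest multiple of its indicator that keeps the function nonnegative. Each subtraction shrinks the support. Let $Z$ be the final support.

Start with the single part $Z$. For $i=m,m-1,\dots,1$, split each current part in two, according to whether the prefix $(z_1,\dots,z_{i-1})$ of a point has at least $\kappa$ one-step extensions within that part. Points sharing this prefix stay together, so the split preserves the extension counts at levels $i,\dots,m$.

We end with at most $2^m$ parts. Each nonempty part has a set $J$ such that its prefixes have at least $\kappa$ extensions at the levels in $J$, and fewer than $\kappa$ at the other levels. The part contains a tree of type $J$, so $m-|J|>\tau$. Its size is therefore at most $q^{|J|}\kappa^{m-|J|}\le q^m(\kappa/q)^\tau$. $\square$

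We next convert a bound by $\Theta$ in one coordinate into a bounded perturbation with mean zero.

**Lemma 3.** *Let $A$ be positive definite, and let $\Psi(u)$, $u\in G$, be symmetric matrices with $\bigoplus_u\Psi(u)\preceq A\otimes\Theta$. Then there are symmetric matrices $D(u)$ with $\mathbb E_uD(u)=0$ and $\|D(u)\|\le\theta^2$ such that*
$$
\Psi(u)\preceq A^{1/2}(I+D(u))A^{1/2}\qquad\text{for all }u\in G.
$$

*Proof.* After conjugating by $A^{-1/2}$, we may assume $A=I$. Put $M(u)=(\theta+1)I-\Psi(u)$. The hypothesis says that, for all vectors $(v_u)_{u\in G}$,
$$
\mathbb E_u\,v_u^\top M(u)v_u\ \ge\ \mathbb E_u\|v_u\|^2+(\theta-1)\|\mathbb E_uv_u\|^2\ \ge\ \theta\|\mathbb E_uv_u\|^2. \tag{3}
$$
The first inequality gives $M(u)\succeq I$. Thus $R(u)=\theta M(u)^{-1}$ satisfies $0\prec R(u)\preceq\theta I$. Let $\bar R=\mathbb E_uR(u)$. Substituting $v_u=R(u)v$ in (3) gives $\bar R^2\preceq\bar R$, and so $\bar R\preceq I$.

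Since $R(u)^{-1}\succeq2I-R(u)$, we obtain
$$
\Psi(u)=(\theta+1)I-\theta R(u)^{-1}\preceq I+\theta(R(u)-I)\preceq I+\theta(R(u)-\bar R).
$$
Take $D(u)=\theta(R(u)-\bar R)$. The norm bound holds because $R(u)$ and $\bar R$ both lie between $0$ and $\theta I$. $\square$

To apply Lemma 3 along a tree, we need three facts about PSD matrices $X$ and $Y$.

- **(a)** If $X\preceq Y$, then $X^{1/b}\preceq Y^{1/b}$.
- **(b)** $\operatorname{tr}\big[(X^{1/2}YX^{1/2})^b\big]\le\operatorname{tr}(X^bY^b)$.
- **(c)** If $X$ has square blocks $X_{uu'}$ indexed by $G\times G$, and $\operatorname{tr}_GX=\sum_uX_{uu}$, then $X\preceq\gamma\,(\operatorname{tr}_GX)\otimes I$.

Facts (a) and (b) are the Löwner–Heinz and Lieb–Thirring inequalities (Bhatia 1997). For (c), the Cauchy–Schwarz inequality gives $X\preceq\gamma\bigoplus_uX_{uu}$, and each $X_{uu}\preceq\operatorname{tr}_GX$.

Let $\operatorname{top}(S)$ denote the maximum of $0$ and the largest eigenvalue of $S$.

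**Lemma 4.** *Let $\mathcal T$ be a tree of type $J$, and let $\varphi:G^m\to\mathbb R$ satisfy $\operatorname{diag}(\varphi)\preceq\Theta_J$. Let $C_z$, $z\in\mathcal T$, be matrices of order $\nu$ with $0\preceq C_z\preceq I$. Then $S(\xi)=\mathbb E_{z\in\mathcal T}\,\varphi(\xi(z))C_z$ satisfies*
$$
\big(\mathbb E_\xi\operatorname{top}(S(\xi))^b\big)^{1/b}\le\nu^{1/b}4^m .
$$

*Proof.* Let $p$ be a prefix of length $i$ of a member of $\mathcal T$, and let $\mathcal T_p$ be the set of members that extend $p$. On $\mathbb R^\nu\otimes(\mathbb R^G)^{\otimes i}$ define the block-diagonal matrix
$$
F_p=\bigoplus_{u\in G^i}\ \mathbb E_{z\in\mathcal T_p}\ \varphi\big(u,\xi_{i+1}(z_{i+1}),\dots,\xi_m(z_m)\big)\,C_z .
$$
It depends only on $\xi_{>i}=(\xi_{i+1},\dots,\xi_m)$. Put $\Theta_{\le i}=I_\nu\otimes\Theta_1\otimes\dots\otimes\Theta_i$. By downward induction on $i$, we construct positive definite matrices $Y_p$, depending only on $\xi_{>i}$, such that
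$$
\Theta_{\le i}^{-1/2}F_p\,\Theta_{\le i}^{-1/2}\preceq Y_p,\qquad \mathbb E\operatorname{tr}Y_p^b\le\nu\gamma^m(2^b\gamma\kappa)^{m-i}. \tag{4}
$$
For $i=m$ we have $F_z=C_z\otimes\operatorname{diag}(\varphi)\preceq I\otimes\Theta_J$, so we take $Y_z=I$.

Now let $p$ have length $i-1$, and let $l$ range over the values for which $pl$ is a prefix. Define
$$
A=\Big(\gamma\sum_l\operatorname{tr}_G\big(Y_{pl}^b\big)\Big)^{1/b},
$$
where the partial trace is taken over the last tensor factor. This matrix is positive definite and depends only on $\xi_{>i}$. By (c) and (a), we have $Y_{pl}\preceq A\otimes I$ for each $l$.

Let $F_{pl}[u]$ be the diagonal block of $F_{pl}$ whose last coordinate is $u\in G$, and put
$$
\Psi_l(u)=\Theta_{\le i-1}^{-1/2}F_{pl}[u]\,\Theta_{\le i-1}^{-1/2}.
$$
Conjugating the first inequality of (4) for $pl$ by $I\otimes\Theta_i^{1/2}$ gives
$$
\bigoplus_u\Psi_l(u)\preceq A\otimes\Theta_i .
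$$
The sets $\mathcal T_{pl}$ have equal sizes, so
$$
\Theta_{\le i-1}^{-1/2}F_p\,\Theta_{\le i-1}^{-1/2}=\mathbb E_l\,\Psi_l(\xi_i(l)).
$$

If $i\notin J$, then $\Psi_l(u)\preceq A$ for all $u$, and we take $Y_p=A$.

If $i\in J$, apply Lemma 3 to each $\Psi_l$ to obtain matrices $D_l(u)$ that depend only on $\xi_{>i}$. Set
$$
X=\frac1\kappa\sum_lD_l(\xi_i(l)),\qquad Y_p=A^{1/2}(I+|X|)A^{1/2},
$$
where $|X|=(X^2)^{1/2}$. The first inequality of (4) holds for $p$ because $X\preceq|X|$.

To bound the moment in this case, condition on $\xi_{>i}$. The $\kappa$ summands of $X$ are then independent and have mean zero. Expand $X^b$ as a sum over words of length $b$ in the letters $l$. A word in which some letter occurs exactly once has expectation zero. Every other word uses at most $b/2$ letters, so there are at most $\kappa^{b/2}b^b$ such words. Hence
$$
\|\mathbb E_{\xi_i}X^b\|\le\kappa^{-b}\,\kappa^{b/2}b^b\,\theta^{2b}=1 .
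$$
As $b$ is even, $(I+|X|)^b\preceq2^{b-1}(I+X^b)$. Fact (b) now gives $\mathbb E_{\xi_i}\operatorname{tr}Y_p^b\le2^b\operatorname{tr}A^b$.

In both cases, therefore,
$$
\mathbb E\operatorname{tr}Y_p^b\le2^b\gamma\sum_l\mathbb E\operatorname{tr}Y_{pl}^b .
$$
The sum has at most $\kappa$ terms, which completes the induction.

For the empty prefix, (4) gives $S(\xi)\preceq Y_\emptyset$ and $\mathbb E\operatorname{tr}Y_\emptyset^b\le\nu(2^b\gamma^2\kappa)^m\le\nu4^{bm}$. The lemma follows. $\square$

**Proposition 1.** *For an $s$-robust hypergraph, suppose that $f(\xi(z))=\sum_{j=1}^r\operatorname{tr}(\mathbf A_{j\xi}\mathbf C_{jz})$ for all $\xi$ and $z$, with PSD matrices of order at most $2^m$. Then $\log r\ge b(s-4\varepsilon m)$.*

*Proof.* Put $\tau=s-3\varepsilon m$. We may assume $\tau\ge0$ and $r\le q^m$, since the conclusion is otherwise immediate.

For each $j$, restrict both families of matrices to the range of $\mathbb E_z\mathbf C_{jz}$, dropping the term if this range is zero. After a change of basis, $\mathbb E_z\mathbf C_{jz}=I$. It follows that
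$$
\sum_j\operatorname{tr}\mathbf A_{j\xi}=\mathbb E_zf(\xi(z))\le m\qquad\text{for every }\xi. \tag{5}
$$
Write $\mathbf C_{jz}=w_j(z)C_{jz}$, where $w_j(z)=\operatorname{tr}\mathbf C_{jz}$ and $0\preceq C_{jz}\preceq I$. By Lemma 2,
$$
w_j=\sum_{\mathcal T}\alpha_{j\mathcal T}\frac{q^m}{|\mathcal T|}\mathbf 1_{\mathcal T}+w_j',\qquad \alpha_{j\mathcal T}\ge0,\qquad \sum_{\mathcal T}\alpha_{j\mathcal T}\le\mathbb E_zw_j(z)\le2^m,
$$
where every tree has $m-|J|\le\tau$. Define
$$
S_j(\xi)=-\sum_{\mathcal T}\alpha_{j\mathcal T}\,\mathbb E_{z\in\mathcal T}\,\mu(\xi(z))C_{jz}.
$$
For each $z$, the point $\xi(z)$ is uniform on $G^m$. Lemma 1 therefore gives
$$
1=\mathbb E_\xi\sum_j\operatorname{tr}\big(\mathbf A_{j\xi}S_j(\xi)\big)\;-\;\mathbb E_{\xi,z}\Big[\mu(\xi(z))\sum_jw_j'(z)\operatorname{tr}(\mathbf A_{j\xi}C_{jz})\Big]. \tag{6}
$$

We bound the first term. By Lemma 1, we can apply Lemma 4 to each tree with $\varphi=-\mu/\eta$. Since $\operatorname{top}$ is subadditive, Minkowski's inequality yields
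$$
\big(\mathbb E\operatorname{top}(S_j)^b\big)^{1/b}\le2^m\cdot\eta\cdot2^{m/b}4^m\le16^m\eta .
$$
Hence $\mathbb E\max_j\operatorname{top}(S_j)\le r^{1/b}16^m\eta\le32^m\eta$. By (5), the first term of (6) is at most
$$
m\,32^m\eta\le3\cdot2^{7m}\theta^{-\varepsilon m/2}\le3\cdot2^{-m}\le\tfrac12 .
$$

In the second term, the sum over $j$ lies between $0$ and $f(\xi(z))\le m$, because $0\le w_j'\le w_j$. It vanishes unless $z$ is in the support of some $w_j'$. The absolute value of this term is thus at most
$$
2^m\cdot m\cdot r\,2^m(\kappa/q)^\tau\le2^{3m}r(\kappa/q)^\tau .
$$
Equation (6) now forces $r\ge2^{-3m-1}(q/\kappa)^\tau$. Using $\tau\le m$ and (2), we conclude that
$$
\log r\ge b\tau-m(\log\kappa+4)\ge b(s-4\varepsilon m). \qquad\square
$$

### 3.3 The Hard Collection

It remains to find a bounded-degree hypergraph whose robustness is nearly equal to its overlap. Let $\Delta=\lceil8K^2/\varepsilon^3\rceil$.

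**Lemma 5.** *Let $m$ be sufficiently large in terms of $K$ and $\varepsilon$. Let $k_1,\dots,k_m\in[K]$, and suppose that $\rho'=\sum_i(1-2^{1-k_i})\ge2\varepsilon m$. Then there is a $(\rho'-2\varepsilon m)$-robust hypergraph of maximum degree at most $\Delta$, with nodes colored by $[K]$, in which each edge $e_i$ is either empty or consists of $k_i$ nodes of different colors.*

*Proof.* Let $V'$ have $N=\lfloor\varepsilon^2m/K\rfloor\ge\varepsilon^2m/(2K)$ nodes of each color. Independently for each $i$, choose $k_i$ distinct colors uniformly, and form $e_i$ from one uniform node of each chosen color.

Suppose that $U\subseteq V'$ contains a fraction $a_k$ of the nodes of color $k$. The probability that $e_i\subseteq U$ is the average of all products of $k_i$ of the numbers $a_1,\dots,a_K$. By Maclaurin's inequality it is at most $(|U|/|V'|)^{k_i}$. When $|U|\le|V'|/2$, this is at most $2^{1-k_i}|U|/|V'|$.

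Fix a partition of $V'$ into at most three parts, each of size at most $|V'|/2$. Summing the preceding bound over the parts shows that the expected number of edges meeting more than one part is at least $\rho'$. By Hoeffding's inequality, this number is at most $\rho'-\varepsilon m$ with probability at most $e^{-2\varepsilon^2m}$. There are at most $3^{\varepsilon^2m}$ partitions. With probability tending to one, every such partition therefore has more than $\rho'-\varepsilon m$ crossing edges.

Call an edge *heavy* if one of its nodes lies in at least $\Delta$ other edges. A given node lies in at most $m/N\le2K/\varepsilon^2$ other edges in expectation. By Markov's inequality, an edge is heavy with probability at most $2K^2/(\varepsilon^2\Delta)\le\varepsilon/4$. Thus, with probability at least $3/4$, at most $\varepsilon m$ edges are heavy.

Fix an outcome with both properties, and replace the heavy edges by empty ones. All degrees are now at most $\Delta$. Suppose that deleting at most $\rho'-2\varepsilon m$ further edges left only components of size at most $|V'|/2$. While there are at least four parts, merge the two smallest, whose union still has size at most $|V'|/2$. The resulting partition has at most $\rho'-\varepsilon m$ crossing edges in the original hypergraph, a contradiction.

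In particular, there is a component $V$ with more than $|V'|/2$ nodes. Keep only these nodes, and replace the edges outside $V$ by empty ones. Every large component found above lies in $V$, and $3\le|V|\le m$ for large $m$. $\square$

*Proof of Theorem 1.* It suffices to prove the bound $2^{\rho-7\varepsilon n}$ and then rescale $\varepsilon$. Group variables with equal occurrence counts into blocks of size $b$, leaving fewer than $Kb$ variables over. For large $n$, the number $m$ of blocks satisfies $n/(2b)\le m\le n/b$. Let $k_i$ be the common count in block $i$. Then $b\rho'\ge\rho-Kb$.

If $\rho'<2\varepsilon m$, the claimed bound is below one for large $n$, and BDDs of width one that accept every assignment suffice. Otherwise, take the hypergraph of Lemma 5, and identify the assignments to block $i$ with the values $z_i\in[q]$.

For each node $v$, build a complete binary decision tree on the variables of the blocks $i$ with $v\in e_i$, and merge its leaves into one node. Form $B_k$ by joining the trees of color $k$ in series. An edge has at most one node of each color, so $B_k$ reads no variable twice.

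The variables not yet used are the leftover ones and those in blocks with empty edges. Append each of them to the prescribed number of BDDs as a layer with one node and two parallel arcs. The resulting collection has the required counts and accepts every $x\in\{0,1\}^n$. Its width is at most $W=2^{b\Delta}$, and $b\Delta=O(K^3/\varepsilon^5)$.

Fix $\xi$. The value $\chi_v(\xi(z))$ depends only on the blocks read by the tree of $v$. The arc used in the last level of that tree identifies the values of these blocks, so $\chi_v(\xi(z))$ is a linear function of $y$ on the solutions of NFR. Consequently, there is an affine function $s_\xi$ that equals $f(\xi(z))$ at every solution with block values $z$. Since $f\ge0$, the function $s_\xi$ is nonnegative on $P(\mathcal B)$.

Let $\delta=1/(2b)$, so that $2^{\delta n}\le2^m$. Consider a lift with $r$ cones of order at most $2^{\delta n}$. Here $r\ge1$, since $P(\mathcal B)$ is not a point. By (1) and Proposition 1,
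$$
\log(r+1)\ge b(\rho'-6\varepsilon m)\ge\rho-Kb-6\varepsilon n .
$$
For large $n$, this gives $r\ge2^{\rho-7\varepsilon n}$. $\square$

The same bound holds for OA collections if the number of BDDs is unrestricted. To see this, let each tree read its variables in increasing order, and regard each tree and each appended layer as a separate BDD. Neither the counts nor the argument change.

## 4 A Cutting-Plane Algorithm

We now construct a network that replaces the intersection BDD for an arbitrary collection. Its paths may visit the layers of a BDD out of order, by choosing a node early and checking that choice later.

An *arc layer* is the set of arcs leaving one node layer of one BDD. There are $T$ arc layers. Each has three *attributes*: its variable, the node layer that it leaves, and the node layer that it enters. An arc $a$ gives these attributes the values $d(a)$, $t(a)$, and $h(a)$. A CPC is exactly a choice of one arc from each arc layer such that the chosen arcs agree on all shared attributes.

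A *schedule* is any ordering $\sigma=(E_1,\dots,E_T)$ of the arc layers. An attribute is *open after step $j$* if it belongs both to one of $E_1,\dots,E_j$ and to one of $E_{j+1},\dots,E_T$. The network $N_\sigma$ has layers $0,\dots,T$, defined as follows.

- The nodes of layer $j$ are the assignments of values to the attributes open after step $j$. Layers $0$ and $T$ each have one node, the source and the sink.
- For each node $u$ of layer $j-1$ and each $a\in E_j$ that agrees with $u$, there is an arc *labeled* $a$. It goes from $u$ to the node of layer $j$ determined by $u$ and $a$.

Let $\omega(\sigma)$ be the size of the largest layer. Then $N_\sigma$ has at most $2WT\omega(\sigma)$ arcs.

An attribute stays open from its first occurrence until its last, and its value is carried unchanged along any path. The labels of a source–sink path therefore form a CPC. Conversely, each CPC determines exactly one source–sink path.

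For an OA collection, order the arc layers by variable index. At most one variable, and at most one node layer per BDD, is open at a time, so $\omega(\sigma)\le2W^K$. This essentially recovers the intersection BDD. For two BDDs with opposite orders, the same bound $2W^2$ is obtained by visiting the second BDD from the bottom up.

Given $y'\ge0$, consider the flow problem
$$
\hat z(y')=\max\Big\{\text{value of }v\ :\ v\ge0\text{ is a source–sink flow in }N_\sigma,\ \sum_{e\text{ labeled }a}v_e\le y'_a\ \ \forall a\Big\}. \tag{7}
$$
Path decomposition and linear programming duality give
$$
\hat z(y')=\min_{\lambda\in\Gamma}\lambda^\top y',\qquad
\Gamma=\Big\{\lambda\ge0:\ \sum_{a\in Q}\lambda_a\ge1\text{ for every CPC }Q\Big\}. \tag{8}
$$
The next theorem extends Theorem 4 of Lozano et al. (2020) to all collections. Once $N_\sigma$ is available, their flow decomposition argument applies.

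**Theorem 2.** *Let $\mathcal B$ be any collection and $\sigma$ any schedule. A point $(x,y)$ of the linear relaxation of NFR lies in $P(\mathcal B)$ if and only if $\hat z(y)\ge1$. Hence $P(\mathcal B)$ is described by that relaxation together with*
$$
\lambda^\top y\ge1\qquad\text{for all extreme points }\lambda\text{ of }\Gamma. \tag{9}
$$
*Moreover, $P(\mathcal B)$ has a linear extended formulation with at most $2WT\omega(\sigma)$ inequalities.*

*Proof.* Every CPC satisfies (9), so (8) gives $\hat z(y)\ge1$ on $P(\mathcal B)$.

Conversely, suppose that $(x,y)$ lies in the relaxation and that (7) has a feasible flow $v$ of value one. Sum the capacity constraints over $a\in E_j$. The left side is one because $v$ is a unit flow in a layered network. The right side is one because $y$ is a unit flow in the BDD containing $E_j$. Every capacity constraint is therefore tight.

Decomposing $v$ into paths writes $y$ as a convex combination of incidence vectors of CPCs. The linking constraints make $x$ a linear function of $y$, so $(x,y)\in P(\mathcal B)$. The description (9) follows because the minimum in (8) is attained at an extreme point.

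Finally, $P(\mathcal B)$ is a linear image of the polytope of unit flows in $N_\sigma$. That polytope has one nonnegativity constraint per arc and no other inequalities. $\square$

The remaining task is to choose the schedule. We cut the BDDs into long segments, so that few node layers are open, and order the segments at random, so that few variables are open.

**Theorem 3.** *For every collection and every integer $g$ with $2\le g\le T$, one can find in expected polynomial time a schedule with*
$$
\log\omega(\sigma)\le\rho+2T\sqrt{\frac{\ln(2g)}{g}}+(g+1)\log W .
$$

*Proof.* Let $\ell=\lceil T/g\rceil\le2T/g$. Divide each BDD into segments of $\ell$ consecutive arc layers, the last segment possibly being shorter. In total, at most $T/\ell\le g$ node layers separate two segments.

Give each segment an independent uniform class in $[g]$. Schedule the segments one at a time in nondecreasing order of class, and visit each segment from the top down. After any step, an open node layer either separates two segments or is the current position inside the current segment. Thus at most $g+1$ node layers are open.

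The $c_i$ occurrences of $x_i$ lie in different BDDs, and hence in different segments. Let $Z_j$ count the variables whose segments neither all have class below $j$ nor all have class above $j$. Every variable that is open after a step in class $j$ is counted by $Z_j$. By convexity and Bernoulli's inequality, for each integer $c\ge1$,
$$
\Big(\frac{j-1}{g}\Big)^{c}+\Big(\frac{g-j}{g}\Big)^{c}\ \ge\ 2^{1-c}\Big(1-\frac1g\Big)^{c}\ \ge\ 2^{1-c}-\frac1g .
$$
It follows that $\mathbb EZ_j\le\rho+n/g$.

Changing the class of one segment changes $Z_j$ by at most the length of that segment. The squares of the lengths sum to at most $\ell T\le2T^2/g$. The bounded differences inequality (McDiarmid 1989) gives
$$
\Pr\Big[Z_j>\mathbb EZ_j+T\sqrt{\ln(2g)/g}\Big]\le\frac1{2g}.
$$
Also $n/g\le T\sqrt{\ln(2g)/g}$. With probability at least $1/2$, every $Z_j$ is therefore at most $\rho+2T\sqrt{\ln(2g)/g}$. This event can be checked in polynomial time, and we resample until it occurs. Each open variable has two values and each open node layer has at most $W$, which gives the bound. $\square$

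**Corollary 1.** *Suppose that $T=O(n)$ and $W=2^{o(n)}$. Then $P(\mathcal B)$ is generated as in Theorem 2 by a network with at most $2^{\rho+o(n)}$ arcs. The CPP, and the separation problem for $P(\mathcal B)$, can be solved in expected time $2^{\rho+o(n)}$ times a polynomial in the input length.*

*Proof.* Take $g=\lceil\sqrt{n/\log W}\rceil$ in Theorem 3. Then $g\to\infty$ and $(g+1)\log W=o(n)$, which gives the size bound. The CPP is a longest-path problem in $N_\sigma$.

To separate a rational point $(x',y')$, first check the linear relaxation of NFR, and then solve the minimization in (8). If its value is below one, an optimal $\lambda$ gives a violated cut. Otherwise the point lies in $P(\mathcal B)$ by Theorem 2. Separation over $\Gamma$ is one shortest-path computation in $N_\sigma$. By the equivalence of separation and optimization (Grötschel et al. 1988), polynomially many such computations suffice. $\square$

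Combining the two bounds identifies the worst-case exponent.

**Corollary 2.** *Fix $K\ge2$, and let $W(n)\to\infty$ with $W(n)=2^{o(n)}$. Among collections of at most $K$ BDDs of width at most $W(n)$ on $n$ variables, the largest number of inequalities needed in a linear extended formulation of $P(\mathcal B)$ is*
$$
2^{(1-2^{1-K}+o(1))n}.
$$

*Proof.* The upper bound follows from Theorem 2 and Corollary 1. For the lower bound, apply Theorem 1 with every $c_i=K$. For each fixed $\varepsilon$, the width $W(n)$ eventually exceeds the constant required there. $\square$

## 5 Conclusion and Future Work

The convex hull of the consistent path problem can be generated by a flow problem for any variable orders. For a fixed number $K\ge2$ of BDDs of growing but subexponential width, the worst-case exponent of that problem is $1-2^{1-K}$, and no linear formulation does better. It equals $1/2$ for two BDDs and $3/4$ for three.

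Several questions remain. Theorem 1 needs a width that is large in terms of $K$ and $\varepsilon$, so the exact exponent for a given small width is not determined. Its hypergraph is obtained by a random construction. It also restricts the order of the semidefinite cones, and we do not determine whether one cone of larger order can lower the exponent. Finally, we have not tested the cuts computationally. Since Theorem 2 holds for every schedule, searching for narrow schedules on practical instances is a natural next step.
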